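# How Much Concavity Does Non-Convex Min-Max Optimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study min-max problems that are $\rho$-weakly convex in the min variable and $\rho$-weakly concave in the max variable, which ranges over a set of diameter $D$. We ask how large a violation $\delta$ of concavity, measured in function value, is compatible with a polynomial, dimension-free oracle complexity. For a nearly $\epsilon$-stationary solution of the equivalent minimization problem, the threshold is $\epsilon^4/(\rho^3D^2)$ up to a constant. For a nearly $\epsilon$-stationary solution of the min-max problem, it is $\epsilon^3/(\rho^2D)$ up to a squared logarithm. Below the thresholds, a stagewise stochastic subgradient method has complexities $O(1/\epsilon^6)$ and $O(1/\epsilon^5)$ on Lipschitz objectives. If $\delta=R\epsilon^3/(\rho^2D)\le\epsilon^2/\rho$ with $R$ large, every randomized algorithm needs $2^{\Omega(\sqrt R)}$ exact gradient queries for the min-max problem in sufficiently high dimension, even for smooth objectives on compact sets.

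## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $\mathcal X$ and $\mathcal Y$ are closed convex sets and $f$ is weakly convex in $x$. Liu, Rafique, Lin and Yang [1] treat two cases of (1) with one stagewise algorithm, and state the complexity $O(1/\epsilon^6)$ for both. When $f$ is concave in $y$, the target is a nearly stationary point of $\psi(x)=\max_y f(x,y)$; see [2]. When $f$ is only weakly concave in $y$, the target is a nearly stationary point of the min-max problem itself.

The two cases are further apart than the common rate suggests. The proof of the second, given in [3], assumes that a Minty variational inequality has a solution. Without such an assumption, the problem is PPAD-hard [4, 5] and needs exponentially many queries [6].

The distance between the cases can be measured by the largest violation $\delta$ of Jensen's inequality in $y$, as in [7]. This number is small whenever a concave objective is replaced by a uniform approximation. We ask: *how large can $\delta$ be before the dimension-free polynomial guarantees are lost, and is the answer the same for the two targets?*

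A perturbation of size $\delta$ changes the stationarity measures by $O(\sqrt{\rho\delta})$, which suggests the threshold $\epsilon^2/\rho$. We show that it is smaller for both targets.

- For the minimization problem, $O(1/\epsilon^6)$ stochastic subgradients suffice if $\delta\le c\epsilon^4/(\rho^3D^2)$. At a constant multiple of this value, no number of queries independent of the dimension suffices.
- For the min-max problem, $O(1/\epsilon^5)$ stochastic subgradients suffice if $\delta\le c\epsilon^3/(\rho^2D)$. If $\delta$ is $R$ times $\epsilon^3/(\rho^2D)$, with $R$ large and $\delta\le\epsilon^2/\rho$, then $2^{\Omega(\sqrt R)}$ queries are necessary in high dimension. This is our main result.
- For exactly concave problems, the same proofs show that the min-max target tolerates a gradient bias of order $\epsilon^{3/2}/\sqrt{\rho D}$, and no more up to a logarithm, in the same dimension-free sense.

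Earlier positive results without concavity use Minty-type conditions [3, 8], or a domain that is small relative to the curvature [9]. We allow curvature $\rho$ on a domain of any size. The hardness results [5, 6] hold in polynomial dimension but do not restrict $\delta$. Ours needs a higher dimension, and holds for objectives so close to affine in $y$ that their gradients differ from those of an affine-in-$y$ objective by much less than $\epsilon$. The lower bounds for concave problems, such as [10], are polynomial. Approximately convex *minimization* is studied in [11, 12, 13], and our simpler lower bound hides a direction as in [12, 13].

Our algorithm combines the stages of [1] with dual regularization [14]. For $\delta=0$, its rate $O(1/\epsilon^5)$ can also be obtained from [15]. The new part of the upper bounds is the tolerance to $\delta$.

## 2 Preliminaries

Norms are Euclidean, and $c,C$ denote positive absolute constants that may change from line to line. Write $z=(x,y)$ and

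$$\mathcal G(z)=\partial_x[f+1_{\mathcal X}](z)\times\partial_y[-f+1_{\mathcal Y}](z).$$

We call $\mathrm{Dist}(0,\mathcal G(z))$ the *residual* at $z$.

**Assumption 1.**

1. $\mathcal Y$ is compact with diameter at most $D$. The function $f$ is $M$-Lipschitz, $\rho$-weakly convex in $x$ and $\rho$-weakly concave in $y$.
2. The *lack of concavity* is at most $\delta$: every convex combination satisfies $f(x,\sum_i\lambda_iy_i)\ge\sum_i\lambda_if(x,y_i)-\delta$.
3. The initial point satisfies $\psi(x_0)-\inf\psi\le\Delta$.
4. An oracle returns $g(z)$ with $\mathbb E\|g(z)\|^2\le M^2$ and $\mathrm{Dist}(\mathbb Eg(z),\mathcal G(z))\le b$.

Condition 2 holds if $f$ is within $\delta/2$ of a function that is concave in $y$. The oracle of [1] has bias $b=0$.

We use the two measures of [1] with the proximal parameter $\gamma=1/(2\rho)$ of its algorithm. The function $\psi$ is $\rho$-weakly convex, whether or not $f$ is concave in $y$. Define

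$$S_\psi(x)=2\rho\|x-\mathrm{prox}_{\gamma\psi}(x)\|,\qquad S(z)=2\rho\|z-z^+\|,$$

where $z^+=(x^+,y^+)$ is the saddle point of $f(x',y')+\rho\|x'-x\|^2-\rho\|y'-y\|^2$ on $\mathcal X\times\mathcal Y$. A point is *nearly $\epsilon$-stationary* for the minimization problem if $S_\psi(x)\le\epsilon$, and for the min-max problem if $S(z)\le\epsilon$.

The residual at $z^+$ is at most $S(z)$. Since the proximal problem is $\rho$-strongly convex and concave,

$$f(x,y^+)-f(x^+,y)\ge\tfrac{3\rho}{2}\|z-z^+\|^2.\tag{2}$$

**Lemma 1.** *For $g\in\mathcal G(z)$ and $z'\in\mathcal X\times\mathcal Y$,*

$$f(x,y')-f(x',y)\le\langle g,z-z'\rangle+\tfrac\rho2\|x-x'\|^2+\sqrt{2\rho\delta}\,\|y-y'\|.$$

*Proof.* Write $g=(g_x,-g_y)$. Weak convexity gives $f(x,y)-f(x',y)\le\langle g_x,x-x'\rangle+\frac\rho2\|x-x'\|^2$.

Let $r=\|y'-y\|$ and $E=f(x,y')-f(x,y)-\langle g_y,y'-y\rangle$. For $s\in(0,1]$, bound $f(x,y+s(y'-y))$ from below by condition 2 and from above by weak concavity. This gives $E\le\rho sr^2/2+\delta/s$.

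If $r\ge\sqrt{2\delta/\rho}$, take $s=\sqrt{2\delta/\rho}/r$, or $s\to0$ when $\delta=0$. Otherwise use $E\le\rho r^2/2$. In both cases $E\le\sqrt{2\rho\delta}\,r$. ∎

## 3 Regularized Stagewise Primal-Dual Method

Each stage of Algorithm 1 moves the proximal center in $x$ and keeps a weak regularizer in $y$ fixed. The stage problem need not be concave in $y$.

**Algorithm 1** (input: $z_0,\mu,K,T$)

- For $k=0,\dots,K-1$:
  - Let $F_k(x,y)=f(x,y)+\rho\|x-x_k\|^2-\frac\mu2\|y-y_0\|^2$.
  - Let $\mathcal Z_k=\{x\in\mathcal X:\|x-x_k\|\le M/\rho\}\times\mathcal Y$.
  - Compute $z_{k+1}$ by Algorithm 2.
- Sample $\hat k$ uniformly from $\{0,\dots,K-1\}$. Output $x_{\hat k}$ and $z_{\hat k+1}$.

**Algorithm 2** (stage $k$, started at $z^1=z_k$)

- For $t=1,\dots,T$:
  - Let $G_t=g(z^t)+\big(2\rho(x^t-x_k),\,\mu(y^t-y_0)\big)$.
  - Let $z^{t+1}$ be the projection of $z^t-\frac{8}{\mu(t+1)}G_t$ onto $\mathcal Z_k$.
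- Return $\sum_{t=1}^T t\,z^t\big/\sum_{t=1}^T t$.

In both theorems, Assumption 1 holds and $0<\epsilon\le\min\{M,\rho D\}$.

**Theorem 1.** *Suppose $\rho\delta+b^2\le c\epsilon^4/(\rho D)^2$. With $\mu=\epsilon^2/(8\rho D^2)$ and suitable $K=O(1+\rho\Delta/\epsilon^2)$ and $T=O(\rho^2D^2M^2/\epsilon^4)$, we have $\mathbb E\,S_\psi(x_{\hat k})^2\le\epsilon^2$. The total complexity is $O(1/\epsilon^6)$.*

**Theorem 2.** *Suppose $\rho\delta+b^2\le c\epsilon^3/(\rho D)$. With $\mu=\epsilon/(10D)$ and suitable $K=O(\rho(\Delta+\epsilon D)/\epsilon^2)$ and $T=O(\rho DM^2/\epsilon^3)$, we have $\mathbb E\,S(z_{\hat k+1})^2\le\epsilon^2$. The total complexity is $O(1/\epsilon^5)$.*

Both choices satisfy $\mu\le\rho$ and $\mu D\le M$. Define

$$\mathrm{Gap}_k=\max_{y\in\mathcal Y}F_k(x_{k+1},y)-\min_{x\in\mathcal X}F_k(x,y_{k+1}).$$

**Lemma 2.** $\ \mathbb E\,\mathrm{Gap}_k\le\mathcal E:=\dfrac{144M^2}{\mu T}+\dfrac{5\rho\delta+2b^2}{\mu}$.

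*Proof.* We use weighted averaging [16] and an auxiliary sequence as in [17]. Every minimizer of $F_k(\cdot,y)$ lies within $M/\rho$ of $x_k$, so comparison points in $\mathcal Z_k$ suffice.

Let $\bar G_t$ be the conditional mean of $G_t$, and let $\zeta=\sqrt{2\rho\delta}+b$. By Lemma 1, for $z\in\mathcal Z_k$,

$$\begin{aligned}F_k(x^t,y)-F_k(x,y^t)&\le\langle\bar G_t,z^t-z\rangle-\tfrac\mu2\|z^t-z\|^2+\zeta\|z^t-z\|\\&\le\langle\bar G_t,z^t-z\rangle-\tfrac\mu4\|z^t-z\|^2+\zeta^2/\mu.\end{aligned}\tag{3}$$

For arbitrary vectors $G_t$, the projected steps of Algorithm 2 satisfy

$$\sum_tt\Big[\langle G_t,z^t-z\rangle-\tfrac\mu8\|z^t-z\|^2\Big]\le\frac4\mu\sum_t\|G_t\|^2.\tag{4}$$

Indeed, the $t$-th term is at most $\frac\mu{16}\big[t(t-1)\|z^t-z\|^2-t(t+1)\|z^{t+1}-z\|^2\big]+\frac4\mu\|G_t\|^2$, and the brackets telescope. Here $\mathbb E\|G_t\|^2\le16M^2$.

Apart from $\zeta^2/\mu$, the part of (3) not covered by (4) is $-\phi_t(z)$, where

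$$\phi_t(z)=\langle\bar G_t-G_t,z-z^t\rangle+\tfrac\mu8\|z-z^t\|^2.$$

Define $w^t$ by the same projected steps, with $\nabla\phi_t(w^t)$ in place of $G_t$. Then (4) gives $\sum_tt[\phi_t(w^t)-\phi_t(z)]\le\frac4\mu\sum_t\|\nabla\phi_t(w^t)\|^2$ for every $z\in\mathcal Z_k$.

The point $w^t$ is determined before the $t$-th oracle call, so $\mathbb E\phi_t(w^t)\ge0$. Also $\mathbb E\|\nabla\phi_t(w^t)\|^2\le2M^2$, because $\mu\,\mathrm{diam}\,\mathcal Z_k\le3M$.

Now average (3) with weights proportional to $t$. Apply Jensen's inequality in $x$ and condition 2 in $y$, then maximize over $z$. The expected gap is at most $144M^2/(\mu T)+\zeta^2/\mu+\delta\le\mathcal E$. ∎

Let $\psi_\mu(x)=\max_y\{f(x,y)-\frac\mu2\|y-y_0\|^2\}$, so that $0\le\psi-\psi_\mu\le\mu D^2/2$. Put $s_k=\|x_{k+1}-x_k\|$. Weak duality gives

$$\psi_\mu(x_{k+1})+\rho s_k^2\le\min_{x\in\mathcal X}\{\psi_\mu(x)+\rho\|x-x_k\|^2\}+\mathrm{Gap}_k.\tag{5}$$

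*Proof of Theorem 1.* By (5) and strong convexity of $\psi+\rho\|\cdot-x_k\|^2$,

$$\psi(x_{k+1})\le\psi(x_k)-\frac{S_\psi(x_k)^2}{8\rho}+\mathrm{Gap}_k+\frac{\mu D^2}2.$$

Summing over $k$ gives $\mathbb ES_\psi(x_{\hat k})^2\le8\rho(\Delta/K+\mathcal E)+\epsilon^2/2$. The parameters make the first term at most $\epsilon^2/2$. ∎

*Proof of Theorem 2.* Taking $x=x_k$ in (5) and summing gives $\mathbb E\rho s_{\hat k}^2\le(\Delta+\mu D^2/2)/K+\mathcal E$.

Let $z=z_{k+1}$ and $r=\|z-z^+\|$. By (2),

$$\mathrm{Gap}_k\ge F_k(x,y^+)-F_k(x^+,y)\ge\tfrac\rho2r^2-2\rho rs_k-\mu Dr.$$

Young's inequality then yields $S(z)^2\le16\rho\,\mathrm{Gap}_k+128\rho^2s_k^2+32\mu^2D^2$. Therefore

$$\mathbb ES(z_{\hat k+1})^2\le144\rho\mathcal E+128\rho(\Delta+\mu D^2/2)/K+0.32\epsilon^2,$$

which the parameters make at most $\epsilon^2$. ∎

## 4 Lower Bounds

In this section an algorithm may be randomized, and it knows $\mathcal X$, $\mathcal Y$ and all parameters. It queries points of $\mathcal X\times\mathcal Y$ and receives $f$ and $\nabla f$ exactly.

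An instance is *admissible* if $\mathcal X$ and $\mathcal Y$ are compact, $\mathrm{diam}\,\mathcal Y\le D$, $\nabla f$ is $\rho$-Lipschitz, $\|\nabla f\|\le C\rho D$ and $|f|\le C\rho D^2$. Below their thresholds, Theorems 1 and 2 solve such instances with $\mathrm{poly}(\rho D/\epsilon)$ queries.

**Theorem 3.** *Let $\epsilon\le c\rho D$. For every algorithm with a query budget independent of the dimension, there is an admissible instance with lack of concavity at most $C\epsilon^4/(\rho^3D^2)$ on which it attains $S_\psi\le\epsilon$ with probability less than $2/3$.*

**Theorem 4.** *Let $\delta\le\epsilon^2/\rho$ and $R=\rho^2D\delta/\epsilon^3\ge C$. For every algorithm making at most $2^{c\sqrt R}$ queries, there is an admissible instance with lack of concavity at most $\delta$ on which it attains $S\le\epsilon$ with probability at most $1/10$. The instance has $\mathrm{diam}\,\mathcal X\le CR^{1/4}D$ and dimension $2^{O(\sqrt R)}\mathrm{poly}(\rho D/\epsilon)$.*

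Thus no polynomial dimension-free bound exists once $R/\log^2(\rho D/\epsilon)\to\infty$.

**Corollary 5.** *Let $b\le\epsilon$ and $R=\rho Db^2/\epsilon^3\ge C$. Suppose the oracle returns only gradients, with a deterministic error of norm at most $b$. Then the lower bound $2^{c\sqrt R}$ holds for admissible instances that are affine in $y$.*

The idea of Theorem 4 is as follows. A clock is pushed forward by many positive terms that slowly fade. Each new term is switched on at no cost, because the min player starts it at a vector that the max player cannot answer. Stopping the clock requires that answer, which lies at the end of an exponentially long chain. Only three terms need to be non-concave at any time, whereas the tolerance in $y$ is shared by all of them.

### 4.1 Two tools

Let $\beta(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $0\le\beta'\le\min\{3/2,6\sqrt\beta\}$, and $\beta'$ is 6-Lipschitz. Let $n=2^j$, and let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$.

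The cyclic shift is the classical example on which transpose-free linear solvers stall [18]. We join it to the identity by a short path that keeps this property.

**Lemma 3.** *There are orthogonal matrices $Q(r)$, $r\in\mathbb R$, such that:*

- *(a) $Q(r)=I$ for $r\le0$, $Q(r)=Q(j)$ for $r\ge j$, and $Q(j)e_{n-1}=\pm e_0$.*
- *(b) $Q'(r)=\Omega(r)Q(r)$, where $\Omega$ is skew-symmetric, bounded by $C$ and $C$-Lipschitz.*
- *(c) $Q(r)e_l\in\mathrm{span}\{e_i:i\le l+1\}$ for all $r$ and $l$.*

*Proof.* For $1\le i\le j$ and each multiple $l$ of $2^i$, set $\Omega_ie_l=e_{l+2^{i-1}}$ and $\Omega_ie_{l+2^{i-1}}=-e_l$. Let $\Omega_i$ vanish on the other basis vectors. Starting from $Q(0)=I$, define on $[i-1,i]$

$$Q(r)=\exp\big(\tfrac\pi2\beta(r-i+1)\Omega_i\big)Q(i-1),$$

and keep $Q$ constant outside $[0,j]$. This gives (b).

Let $m_i(l)=l+1-2^i$ if $2^i$ divides $l+1$, and $m_i(l)=l+1$ otherwise. We claim that $Q(i)e_l=\pm e_{m_i(l)}$, which holds for $i=0$.

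If $2^{i-1}$ does not divide $l+1$, the $i$-th rotation fixes $e_{l+1}$. Otherwise it sends $e_{l+1-2^{i-1}}$ to $\pm e_{l+1-2^i}$ or to $\pm e_{l+1}$, according as $2^i$ does or does not divide $l+1$. This proves the claim and (a).

On $[i-1,i]$, the vector $Q(r)e_l$ lies in the span of $e_{m_{i-1}(l)}$ and $e_{m_i(l)}$, which gives (c). ∎

The second tool is a smooth truncation by tail norms, adapted from [19]. For $\tau\in(0,1]$, put $\theta=\tau/\sqrt n$ and define $\Gamma:\mathbb R^n\to\mathbb R^n$ by

$$\Gamma(w)_l=\beta(\sigma_l(w))\,w_l,\qquad\sigma_l(w)=\tau^{-2}\sum_{i\ge l}(|w_i|-\theta)_+^2.$$

**Lemma 4.**

- *(a) $\|\Gamma(w)-w\|\le2\tau$. The Jacobian of $\Gamma$ is bounded by $C$ and is $C/\tau$-Lipschitz.*
- *(b) Where $|w_l|<\theta$ for all $l\ge i$, the vector $\Gamma(w)$ is supported on, and depends only on, the coordinates $l<i$.*

*Proof.* The set $J=\{l:\sigma_l(w)\le1\}$ is a final segment of the indices, so $\|w_J\|\le\tau+\theta\sqrt n=2\tau$. Outside $J$, the factor $\beta\circ\sigma_l$ is locally equal to $1$. This gives the first bound.

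For $l\in J$, this factor has gradient at most $C/\tau$ and, almost everywhere, Hessian at most $C/\tau^2$. By the product rule, the first derivative of $\Gamma$ is at most $1+C\|w_J\|/\tau$. The second is at most $C/\tau+C\|w_J\|/\tau^2$. Part (b) follows from the definition. ∎

*Proof of Theorem 3.* Use $\Gamma$ with $n=1$ and $\tau=C\epsilon^2/(\rho D)^2\le1/2$. Let $\ell=\epsilon/\rho$ and $\mathcal X=[-\ell,\ell]$, and let $\mathcal Y$ be the centered ball of radius $D/2$ in $\mathbb R^d$. For a uniformly random unit vector $a$ and a random sign $\sigma$, set

$$f(x,y)=2\epsilon(\ell+\sigma x)\,\Gamma(2\langle a,y\rangle/D).$$

The second derivatives are at most $C\epsilon/D+C\epsilon\ell/(\tau D^2)\le\rho$, so the instance is admissible. The function is within $8\epsilon\ell\tau$ of one that is linear in $y$, which bounds its lack of concavity as claimed.

Here $\psi(x)=2\epsilon(\ell+\sigma x)$, so $S_\psi(x)=2\epsilon$ whenever $\sigma x\ge0$. A successful algorithm must therefore guess $\sigma$.

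Run the algorithm with all answers equal to zero. Each of its queries has $|2\langle a,y\rangle/D|\ge\tau$ with probability at most $1/(d\tau^2)$, and otherwise the zero answer is correct. With $q$ queries, the success probability is at most $1/2+q/(d\tau^2)$. Take $d$ large. ∎

### 4.2 A clock that does not stop

Fix $j\ge1$, $N\ge24$ and $P=N+3$. Let $B$ be the unit ball of $\mathbb R^d$, and let $A=[a_0,\dots,a_{n-1}]\in\mathbb R^{d\times n}$ have orthonormal columns. Define

$$U_r=I+A(Q(r)-I)A^\top,\qquad V_r(v)=v+A(Q(r)-I)\Gamma(A^\top v).$$

Then $U_r$ is orthogonal and $\|V_r(v)-U_rv\|\le4\tau$. For $s\in[0,P]$ and $u,v\in B$, let

$$h(s,u,v)=\omega(s)\Big[\langle\tilde u,V_{j(3-s)}(v)\rangle+\tfrac12(1-\|\tilde u\|^2)\Big],$$

$$\tilde u=a_0+\beta(s-1)(u-a_0),\qquad\omega(s)=\beta(s)\,\beta\big((P-s)/N\big).$$

Both $\omega$ and $\omega'$ vanish at $0$ and $P$, so $h$ extends periodically in $s$ with a Lipschitz gradient. For $t\in\mathbb R$ and $\mathbf u,\mathbf v\in B^P$, set

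$$H(t,\mathbf u,\mathbf v)=\sum_{k=1}^Ph(t+k,u_k,v_k).$$

Modulo $P$, exactly one of the times $t+k$ lies in each interval $[i,i+1)$.

Let $\alpha_k$ and $\gamma_k$ be the distances from $0$ to $\nabla_{u_k}H+\mathcal N_B(u_k)$ and to $-\nabla_{v_k}H+\mathcal N_B(v_k)$, where $\mathcal N_B$ is the normal cone.

**Lemma 5.** *Suppose that $|\langle a_{n-1},v_k\rangle|\le1/12$ and $j\alpha_k\le\nu$ for all $k$, that $\sum_k\gamma_k^2\le\nu^2N$, and that $j\tau\le\nu$. Then*

$$\partial_tH\le-\tfrac14+C(\sqrt\nu+\nu).$$

*Proof.* We bound $\partial_sh$ for each term, dropping the index $k$.

*The term with $s\in[0,1)$.* Here $h=\beta(s)\langle a_0,V_j(v)\rangle$. Lemma 3(a) gives $U_j^\top a_0=\pm a_{n-1}$. Hence $\partial_sh\le\frac32(\frac1{12}+4\tau)\le\frac18+6\nu$.

*The term with $s\in[1,2)$.* Put $\kappa=\beta(s-1)$ and $m=\langle V_j(v)-\tilde u,u-a_0\rangle\le C$. Then $\partial_sh=\beta'(s-1)m$ and $\langle\nabla_uh,u-a_0\rangle=\kappa m$. Since $a_0\in B$, we have $\kappa m\le2\alpha$. If $m>0$, it follows that $\partial_sh\le6\sqrt{\kappa m}\sqrt m\le C\sqrt\nu$. If $m\le0$, then $\partial_sh\le0$.

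*The term with $s\in[2,3)$.* Here $\tilde u=u$. Put $r=j(3-s)$ and $W=A\Omega(r)A^\top$, which is skew-symmetric. Direct computation gives

$$\partial_rV_r(v)-WV_r(v)=A\Omega(r)\big(\Gamma(A^\top v)-A^\top v\big),$$

and this has norm at most $C\tau$. We have $\nabla_uh=V_r(v)-u$, and $\mathcal N_B(u)$ consists of multiples of $u$. So $V_r(v)$ is within $\alpha$ of a multiple of $u$. Since $\langle u,Wu\rangle=0$, we obtain $|\partial_sh|\le Cj(\alpha+\tau)\le C\nu$.

*The $N$ terms with $s\in[3,P)$.* Here $h=\omega(s)[\langle u,v\rangle+\frac12(1-\|u\|^2)]$ and $\omega'\le0$. Put $m=\|u\|-\langle u,v\rangle\in[0,2]$. The bracket is at least $\frac12-m$. Since $\nabla_vh=\omega u$, we have $\omega m\le2\gamma$. Using $|\omega'|\le6\sqrt\omega/N$,

$$\partial_sh\le-\tfrac12|\omega'|+12\sqrt\gamma/N.$$

The sum of $|\omega'|$ over these terms is a Riemann sum for $\int_0^1\beta'=1$, so it is at least $1-6/N\ge3/4$. Also $\frac1N\sum\sqrt{\gamma_k}\le(\frac1N\sum\gamma_k^2)^{1/4}\le\sqrt\nu$. These terms therefore contribute at most $-\frac38+12\sqrt\nu$.

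Adding the four bounds proves the lemma. ∎

### 4.3 A compact domain

The clock $t$ ranges over the real line. To obtain a compact domain, we use it to cancel the critical points of a function on a cube in pairs. The pairing follows a hidden path, in the manner of [20, 21].

Let $m=3j+8$. Let $g_0=0,g_1,\dots,g_{n-1}$ be a Gray code on $\{0,1\}^j$. Let $w_0=0$, and let $w_1,\dots,w_n\in\{0,1\}^{2j+8}$ be labels.

*Block $l$* goes from $(g_l,w_l)$ to $(g_l,w_{l+1})$ by flipping the differing bits from left to right. Together, blocks $0,\dots,n-1$ form a simple path $q_0=0,q_1,\dots,q_L$ in $\{0,1\}^m$. Match adjacent vertices of $\{0,1,2\}^m\times\{0,1,2\}$ as follows.

- For $i<L$, match $(q_i,i\bmod2)$ with $(q_{i+1},i\bmod2)$.
- For $q$ off the path, match $(q,0)$ with $(q,1)$.
- For $q\ne0$, match $(q,2)$ with the vertex obtained by exchanging $1$ and $2$ in the first nonzero coordinate of $q$.
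- Match $(0,1)$ with $(0,2)$.

The only unmatched vertex is $p^*=(q_L,L\bmod2)$. The partner of a vertex $(q,\cdot)$ is determined by the path edges at $q$, since the parity of $i$ is that of the Hamming weight of $q_i$.

For a matched edge $E$, viewed as a segment, let $i(E)$ be the coordinate that varies along it. Set $\sigma_E=1$ if this coordinate runs over $[0,1]$, and $\sigma_E=-1$ if it runs over $[1,2]$. The cutoffs $\chi_E(p)=\beta(2-8\,\mathrm{Dist}(p,E))$ have disjoint supports, and their first and second derivatives are at most $C$.

Let $\eta\le1/24$ be a small absolute constant, fixed in the next lemma. Assume $N\ge1/\eta$, and set $\tau=1/(j^2N)$ and $\Lambda=P/\eta$. For $p\in[-\frac12,\frac52]^{m+1}$, define

$$\Phi(p,\mathbf u,\mathbf v)=-\frac\Lambda{8\pi}\sum_i\cos(\pi p_i)+\sum_E\chi_E(p)\,H(\sigma_E\Lambda p_{i(E)},\mathbf u,\mathbf v).$$

The min player controls $(p,\mathbf u)$ and the max player controls $\mathbf v$.

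**Lemma 6.** *Suppose the residuals of $\Phi$ in $p$, $\mathbf u$ and $\mathbf v$ are at most $\eta\Lambda$, $\eta/j$ and $\eta\sqrt N$. Then either $|\langle a_{n-1},v_k\rangle|>1/12$ for some $k$, or $\|p-p^*\|\le4\eta$.*

*Proof.* Assume the first alternative fails, and put $G=\nabla_p\Phi/\Lambda$. We use $|\sin\pi s|\ge2\,\mathrm{Dist}(s,\mathbb Z)$.

Suppose first that $p$ is at distance at least $1/4$ from every matched edge. Then $G_i=\frac18\sin\pi p_i$. On the boundary of the cube the residual would be at least $\Lambda/8$, so $p$ is interior. It follows that $p$ is within $4\eta$ of a grid vertex, and this vertex must be $p^*$.

Suppose instead that $\mathrm{Dist}(p,E)<1/4$. Then $p$ is interior and $\|G\|\le\eta$. Write $i=i(E)$ and $\chi=\chi_E(p)>0$.

Since $|H|\le CP$, the term $H\nabla\chi_E/\Lambda$ has norm at most $C\eta$. The coordinates of $G$ other than $i$ then show that $p$ is within $C\eta$ of the line through $E$. Lemma 5 applies with $\nu=\eta/\chi$ and gives

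$$\sigma_EG_i\le\tfrac18\sigma_E\sin\pi p_i-\tfrac14\chi+C\sqrt\eta.$$

If $\mathrm{Dist}(p,E)\le1/8$, then $\chi=1$ and the right side is at most $-\frac18+C\sqrt\eta$.

Otherwise $p_i$ lies beyond an endpoint of $E$ by an amount between $1/9$ and $1/4$. There $\sigma_E\sin\pi p_i\le-2/9$, so the right side is at most $-\frac1{36}+C\sqrt\eta$.

For small $\eta$, both cases contradict $\|G\|\le\eta$. ∎

### 4.4 Proofs of Theorem 4 and Corollary 5

*Smoothness.* Consider $H$ in the variables $(jt,\mathbf u,\mathbf v/\sqrt\tau)$. By Lemmas 3 and 4, the three terms with $s<3$ have first and second derivatives at most $C$.

The other $N$ terms act on separate blocks $(u_k,v_k)$. Each has derivatives at most $C$ in its block, and each differentiation in $t$ contributes a factor $O(1/N)$. Hence $\|\nabla H\|\le C\sqrt P$ and $\|\nabla^2H\|\le C$ almost everywhere.

Since $\Lambda\ge P$, the same bounds hold for $\Phi$ in the variables $(j\Lambda p,\mathbf u,\mathbf v/\sqrt\tau)$. Let $\Phi_0$ be $\Phi$ with $\Gamma$ replaced by the identity. It obeys the same bounds and is affine in $\mathbf v$. Only three terms change, so $|\Phi-\Phi_0|\le12\tau$. Let $C_0\ge1$ be an absolute bound on both Hessians.

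*Scaling.* Set $\lambda=\rho/C_0$ and

$$N=\Big\lceil\frac{24\,\epsilon^2}{\eta^2\lambda\delta}\Big\rceil,\qquad j=\Big\lfloor\sqrt{\frac{\eta\lambda D}{4N\epsilon}}\Big\rfloor,\qquad\ell=\frac{j\epsilon}{\eta\lambda}.$$

The hypotheses give $N\ge24/\eta^2$ and $j=\Theta(\sqrt R)$. Define

$$f(x,y)=\lambda\ell^2\,\Phi(p,\mathbf u,\mathbf v),\qquad x=\ell(j\Lambda p,\mathbf u),\qquad y=\ell\mathbf v/\sqrt\tau.$$

Then $\nabla f$ is $\rho$-Lipschitz, and the lack of concavity is at most $24\lambda\ell^2\tau\le\delta$. The set $\mathcal Y$ has diameter $2\ell\sqrt{P/\tau}\le4Nj\ell\le D$.

Using $Nj^2\le C\rho D/\epsilon$, we also get $\|\nabla f\|\le C\sqrt{\rho D\epsilon}$, $|f|\le Cj\epsilon D$ and $\mathrm{diam}\,\mathcal X\le C\sqrt j\,D$. Since $R\le\rho D/\epsilon$, the instance is admissible.

If $S(z)\le\epsilon$, then $z^+$ has residual at most $\epsilon=\lambda\ell\eta/j$. After rescaling, this implies the three hypotheses of Lemma 6. The coordinates $p$ and $\mathbf v$ of $z$ are within $\eta$ of those of $z^+$, and $\theta\le\tau\le\eta$. So a successful output satisfies

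$$|\langle a_{n-1},v_k\rangle|\ge\theta\ \text{ for some }k,\qquad\text{or}\qqu p\text{ rounds to }p^*.\tag{6}$$

*Hiding.* This step is the random rotation argument used in [22]. Draw the frame $A$ and the labels independently and uniformly, with $d=n+\lceil20n^2P/\theta^2\rceil$. Fix the random seed of the algorithm, and count its output as a last query. Suppose there are at most $n-1$ queries in all.

Call the $i$-th query *good* if both of the following hold.

- $|\langle a_l,v_k\rangle|<\theta$ for all $l\ge i$ and all $k$.
- The first $m$ coordinates of $p$, once rounded, do not lie in a block $l\ge i$.

By Lemmas 4(b) and 3(c), the answer to a good $i$-th query involves only the columns $a_0,\dots,a_i$. It involves the matching only through the partner of the rounded vertex, so it involves only the labels $w_0,\dots,w_i$.

Consider the run in which the $i$-th query is always answered with the later columns set to zero and the blocks $l\ge i$ ignored. This run agrees with the true one as long as all queries are good. Its $i$-th query depends only on $a_0,\dots,a_{i-1}$ and $w_0,\dots,w_{i-1}$. Condition on these.

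Each $a_l$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Thus $|\langle a_l,v_k\rangle|\ge\theta$ has probability at most $1/((d-n)\theta^2)$.

The rounded vertex has the Gray code of at most one block $l$. If $l\ge i$, each of the at most $2j+9$ vertices of that block has a uniformly distributed label part.

A union bound shows that some query fails to be good with probability at most

$$\frac{n^2P}{(d-n)\theta^2}+n(2j+9)2^{-2j-8}<\frac1{10}.$$

A good query cannot satisfy (6), since $q_L$ lies in block $n-1$. Hence on some instance, an algorithm with $n-2\ge2^{c\sqrt R}$ queries succeeds with probability at most $1/10$. This proves Theorem 4. ∎

*Proof of Corollary 5.* Let $f_0$ be obtained from $\Phi_0$ by the same scaling. It is admissible and affine in $y$. Lemmas 5 and 6 use only Lemma 4(a), which the identity map satisfies. So (6) also holds for every nearly $\epsilon$-stationary point of $f_0$.

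In the rescaled variables, the gradients of $\Phi$ and $\Phi_0$ differ by at most $C\sqrt\tau$. Therefore $\|\nabla f-\nabla f_0\|\le C\lambda\ell\sqrt\tau\le C\sqrt{\rho\delta}$.

Take $\delta=cb^2/\rho$, and let the oracle for $f_0$ return $\nabla f$. The hiding argument applies unchanged. ∎

## 5 Conclusion

The two stationarity measures of [1] need different amounts of concavity. For fixed $\rho$ and $D$, polynomial dimension-free complexity survives a violation of order $\epsilon^4$ for the minimization problem, and of order $\epsilon^3$, up to a squared logarithm, for the min-max problem.

Two questions remain. We have no upper bound matching $2^{\Omega(\sqrt R)}$ for large $R$. Our lower bounds also do not exclude algorithms whose complexity is polynomial in the dimension.

## References

[1] M. Liu, H. Rafique, Q. Lin, T. Yang. Provable non-convex min-max optimization. NIPS Workshop on Smooth Games Optimization and Machine Learning, 2018.

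[2] H. Rafique, M. Liu, Q. Lin, T. Yang. Non-convex min-max optimization: provable algorithms and applications in machine learning. arXiv:1810.02060.

[3] M. Liu, H. Rafique, Q. Lin, T. Yang. First-order convergence theory for weakly-convex-weakly-concave min-max problems. arXiv:1810.10207.

[4] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.

[5] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665.

[6] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.

[7] J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization. Mathematics of Operations Research, 1976.

[8] J. Diakonikolas, C. Daskalakis, M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. arXiv:2011.00364.

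[9] D. M. Ostrovskii, B. Barazandeh, M. Razaviyayn. Nonconvex-nonconcave min-max optimization with a small maximization domain. arXiv:2110.03950.

[10] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

[11] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.

[12] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NIPS, 2015.

[13] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NIPS, 2016.

[14] D. M. Ostrovskii, A. Lowy, M. Razaviyayn. Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems. arXiv:2002.07919.

[15] Y. Yan, Y. Xu, Q. Lin, W. Liu, T. Yang. Optimal epoch stochastic gradient descent ascent methods for min-max optimization. NeurIPS, 2020.

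[16] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

[17] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization, 2009.

[18] N. M. Nachtigal, S. C. Reddy, L. N. Trefethen. How fast are nonsymmetric matrix iterations? SIAM Journal on Matrix Analysis and Applications, 1992.

[19] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[20] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. Journal of Complexity, 1989.

[21] Y. Babichenko. Query complexity of approximate Nash equilibria. Journal of the ACM, 2016.

[22] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.
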